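# Entropic and Semi-Discrete Optimal Transport in Polylogarithmically Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known iteration bounds for entropic optimal transport grow polynomially, either in the inverse regularisation $1/\varepsilon$ or in the size of the problem. We show that neither dependence is necessary for the quadratic cost and a log-concave source on $\mathbb R^d$. Our method is a form of kernelised semi-dual gradient ascent in which each iteration solves one Laplacian system. For any compactly supported target, it reaches marginal error $\delta$ in $d^2$ times a polylogarithmic number of iterations. For a uniform target on $n$ points it needs $O(d^2\log^3(dn)+\log\log(1/\delta))$ iterations, for every $\varepsilon\ge0$ and wherever the points lie. As a consequence, semi-discrete optimal transport from a convex polygon is solvable to high accuracy in time nearly linear in $n$. We also obtain a globally convergent method whose number of Sinkhorn-type operations grows as $\varepsilon^{-1/2}$, up to logarithms.

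## 1 Introduction

Optimal transport (OT) asks for the cheapest coupling of two distributions $\mu$ and $\nu$ on $\mathbb R^d$. For the quadratic cost and a parameter $\varepsilon\ge0$, the entropic OT (eOT) problem is

$$\inf_{\pi\in\Pi(\mu,\nu)}\iint\tfrac12|x-y|^2\,\mathrm d\pi(x,y)+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu).\tag{1}$$

The Sinkhorn algorithm solves (1) with cheap iterations, but it needs more of them as $\varepsilon$ decreases.

Srinivasan and Jiang (2025) design alternatives by treating (1) as an optimisation problem. Their methods keep the first marginal exact and correct the second. In particular, their kernelised semi-dual gradient ascent ($k$-SGA) passes the correction through a kernel $k$. For bounded kernels they prove a rate of order $1/(\varepsilon N)$ after $N$ iterations. They also give an accelerated method whose constant is exponential in $1/\varepsilon$, and they ask how to go beyond bounded kernels and bounded costs.

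The freedom to choose $k$ raises a basic question: *can the kernel be designed so that the method does not slow down as $\varepsilon\to0$?* The question makes sense at $\varepsilon=0$ too. If $\nu$ has $n$ atoms, (1) is then the semi-discrete OT problem. Newton's method is the standard solver in practice (Mérigot and Thibert, 2021), but its known guarantees deteriorate with $n$ and with the geometry of the atoms.

**Summary of contributions.** We answer the question for log-concave $\mu$ and any compactly supported $\nu$. Our kernel is the Green kernel of the current plan, so an iteration is a Newton step towards a chosen target marginal.

- The number of iterations needed for total variation error $\delta$ is polylogarithmic in $1/\varepsilon$ and $1/\delta$, and nearly quadratic in $d$ (Theorem 1).
- For $n$ equal atoms it is $O(d^2\log^3(dn)+\log\log(1/\delta))$, with a universal constant. This holds for all $\varepsilon\ge0$ (Theorem 2).
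- Semi-discrete OT from a convex polygon takes $n\cdot\mathrm{polylog}$ time (Theorem 3). The best previous high-accuracy bounds that we know of are cubic in $n$.
- For a uniform source, solving the linear systems iteratively takes $\widetilde O(d^3\varepsilon^{-1/2})$ Sinkhorn-type operations in total (Theorem 4).

We also treat bounded perturbations of log-concave sources (Theorem 5). Without any convexity, we give a fixed kernel for which $k$-SGA has a sublinear rate independent of $\varepsilon$ (Proposition 1).

The main proof has two parts. First, Prékopa's theorem and conservation of mass show that a Newton step is accurate to second order in total variation, with a universal constant. Its error may still concentrate and empty some points completely. Second, we let this happen. We raise the underserved points level by level, show that few are lost, and restore those in the next round.

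## 2 Background

**Notation.** We identify $\mu$ with its Lebesgue density, taken upper semicontinuous when it is log-concave. The support of $\nu$ is a compact set $\mathcal Y$ of diameter $R>0$. If $\mathcal Y$ is finite, $\omega$ is the smallest mass of an atom, and otherwise $\omega=0$. For probability densities with respect to $\nu$, we write $\mathrm{TV}(\rho,\rho')=\int(\rho-\rho')_+\,\mathrm d\nu$. We put $\operatorname{osc}h=\sup h-\inf h$.

### 2.1 The entropic optimal transport problem

The quadratic cost has the same optimal plans as $-\langle x,y\rangle$. We follow the notation of Srinivasan and Jiang, but measure potentials in units of cost so that $\varepsilon=0$ is included.

For $\varepsilon>0$ and a bounded measurable potential $\phi$ on $\mathcal Y$, let

$$\phi^+(x)=\varepsilon\log\int e^{(\phi(y)+\langle x,y\rangle)/\varepsilon}\,\mathrm d\nu(y),\qquad q_\phi(x,y)=e^{(\phi(y)+\langle x,y\rangle-\phi^+(x))/\varepsilon}.$$

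When $\varepsilon=0$, we assume that $\mathcal Y$ is finite and let $\phi^+(x)=\max_y\{\phi(y)+\langle x,y\rangle\}$. The *cell* of $y$ is the set of $x$ at which $y$ attains this maximum. We let $q_\phi(\cdot,y)$ be the indicator of this cell divided by $\nu(\{y\})$.

In both cases $\pi_\phi=q_\phi\cdot(\mu\otimes\nu)$ has first marginal $\mu$, and it solves (1) for its own marginals. Its second marginal is $\rho_\phi\nu$, and we define

$$\rho_\phi(y)=\int q_\phi(x,y)\,\mathrm d\mu(x),\qquad E(\phi)=\mathrm{TV}(1,\rho_\phi).$$

Our goal is to make the error $E(\phi)$ small. The *semi-dual* $J(\phi)=\int\phi\,\mathrm d\nu-\int\phi^+\mathrm d\mu$ is concave, with first variation $(1-\rho_\phi)\nu$. We denote its supremum by $J^\star$.

Except in Sections 5.3 and 5.4, **$\mu$ is log-concave**. If it has mean $\bar x$ and covariance $\Sigma$, the substitution $(x,y)\mapsto(\Sigma^{-1/2}(x-\bar x),\Sigma^{1/2}y)$ changes $\langle x,y\rangle$ only by a function of $y$. We therefore take $\mu$ to be isotropic and measure $R$ in these coordinates. The *effective size* of the problem is

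$$\bar n=\min\{1/\omega,\ 1+R/\varepsilon\}<\infty.$$

We use two classical facts.

**Fact 1** (Prékopa, 1973). If $f(x,\tau)$ is log-concave, then so is $\tau\mapsto\int f(x,\tau)\,\mathrm dx$.

**Fact 2** (Lovász and Vempala, 2007, Thm. 5.14). An isotropic log-concave density on $\mathbb R^d$ is at least $2^{-8d}$ on the ball $\{|x|\le1/9\}$.

### 2.2 Related work

The mirror descent view of the Sinkhorn algorithm (Léger, 2021; Aubin-Frankowski et al., 2022) gives rates of order $1/(\varepsilon N)$. For a compactly supported log-concave source, Chizat et al. (2024) prove a contraction factor $1-\Theta(\varepsilon)$ and show that it is tight. Wang (2026) studies the same slowdown in the discrete case, and Chen and Xu (2026) study momentum.

For matrix scaling, box-constrained Newton methods use a number of iterations proportional to $1/\varepsilon$, and interior-point methods use a number polynomial in the size (Allen-Zhu et al., 2017; Cohen et al., 2017). The algorithm of Chen et al. (2022) is almost linear in the number of entries of the cost matrix. These results allow any cost, but both marginals must be discrete.

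For semi-discrete OT, Kitagawa et al. (2019) prove global convergence of a damped Newton method that keeps all cells non-empty. Their constants depend on the atoms and on the smallest cell. In the plane, Agarwal et al. (2024) obtain time $O(n^4\log n\log(1/\delta))$, and cutting-plane methods (Lee et al., 2015) give $\widetilde O(n^3)$. These results cover more general sources than ours.

Our tools have precedents. Benamou et al. (2016) use the log-concavity of cell volumes to obtain convex discretisations of gradient flows. Delalande (2022) and Chizat et al. (2024) use the Prékopa–Leindler inequality to prove strong concavity of the semi-dual, and we reuse their argument in Theorem 4. We have not seen Lemma 3 or the scheme built on it elsewhere.

## 3 A new method for solving the eOT problem

### 3.1 Properties of the marginal $\rho_\phi$

All proofs are in Appendix A.

**Lemma 1.** *For each $y\in\mathcal Y$, the maps $(x,\phi)\mapsto q_\phi(x,y)$ and $\phi\mapsto\rho_\phi(y)$ are log-concave.*

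When $\varepsilon=0$, a point may be *empty*, meaning that $\rho_\phi(y)=0$. We then set $\phi(y)=-\infty$, which leaves $\pi_\phi$ unchanged. In the next two lemmas, $h$ and $w$ are functions on the non-empty points.

**Lemma 2.** *For bounded $h$, the derivative $\mathcal A_\phi h=\frac{\mathrm d}{\mathrm d\tau}\log\rho_{\phi+\tau h}\big|_{\tau=0}$ exists and is linear in $h$. If $w$ is bounded and $\int w\rho_\phi\,\mathrm d\nu=0$, then $\mathcal A_\phi h=w$ has a bounded solution, unique up to a constant.*

For $\varepsilon>0$ we have $\mathcal A_\phi=(I-P_\phi)/\varepsilon$, where $P_\phi h(y)=\mathbb E\big[\mathbb E[h(Y)\mid X]\mid Y=y\big]$ under $\pi_\phi$. For $\varepsilon=0$, it is a normalised Laplacian of the adjacency graph of the cells.

The next lemma replaces the smoothness estimates of earlier analyses. It involves neither $\varepsilon$ nor $d$.

**Lemma 3.** *Let $\tilde\rho=(1+w)\rho_\phi$ be a probability density with $|w|\le1$. If $\|\mathcal A_\phi h-w\|_\infty\le\zeta\le1$, then*

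$$\mathrm{TV}(\rho_{\phi+h},\tilde\rho)\le\int w^2\rho_\phi\,\mathrm d\nu+5\zeta.\tag{2}$$

### 3.2 From $k$-SGA to a method with a moving target

For a target $\tilde\rho=(1+w)\rho_\phi$, define the update

$$\mathsf M(\phi;\tilde\rho)=\phi+\mathcal A_\phi^{-1}w.\tag{G-SGA}$$

This is a $k$-SGA step towards $\tilde\rho\nu$ whose kernel is the Green kernel of the negative Hessian of $J$. For $\varepsilon>0$ the increment is $\varepsilon\sum_{j\ge0}P_\phi^jw$, and the term $j=0$ is a linearised Sinkhorn step.

We allow inexact steps. A step has *tolerance* $\xi$ if its output satisfies (2) with $\xi$ in place of $5\zeta$.

**Lifting a level.** Let $\sigma\in(0,1]$ be a level and $t\in(0,1/4]$ a step size. With $\rho=\rho_\phi$, put

$$a=t\min\{\rho,(\sigma-\rho)_+\},\qquad m=\int a\,\mathrm d\nu,\qquad b=\frac{m}{E(\phi)}(\rho-1)_+,$$

$$\mathsf{lift}(\phi;\sigma,t)=\mathsf M(\phi;\rho+a-b).$$

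If $E(\phi)=0$, take $b=0$. This step moves mass $m$ from overserved points to points below level $\sigma$. To measure the points that fall behind, let

$$U_\sigma(\phi)=\int(1-2\rho_\phi/\sigma)_+\,\mathrm d\nu.$$

**Lemma 4.** *Let $\phi'=\mathsf{lift}(\phi;\sigma,t)$ be computed with tolerance $\xi$, and let $\sigma\le\sigma'\le(1+t)\sigma$. Then*

$$E(\phi')\le E(\phi)-\frac m2+\xi,\qquad U_{\sigma'}(\phi')\le U_\sigma(\phi)+4t^2E(\phi)+\frac{2\xi}\sigma.$$

The level rises by a factor $1+t$, while the loss is of order $t^2$ however low the level is. Climbing from $e^{-L}$ to $1$ therefore loses only $O(Lt)$ times the current error.

**Restoring empty points.** To start the climb we need a lower bound on $\rho_\phi$. Fix an accuracy $\delta\in(0,1/2]$ and set

$$r_0=\frac1{18\sqrt d},\qquad L_0=1+d\log\frac{2^8\bar n}{r_0},\qquad\eta=\frac\delta{96},\qquad\theta=\frac\eta{L_0},$$

$$L=L_0+d\log\frac4\theta+3\log\frac1\eta=O\Big(d\log\frac{d\bar n}\delta\Big).$$

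Let $K=\{x:\mu(x)\ge\eta^22^{-10d}\}$, which is compact and non-empty. Let $G_i$ be the distribution function of the $i$-th coordinate under $\nu$. Define

$$\phi^{\rm ref}(y)=-r_0\sum_{i=1}^d\int_0^{y_i}G_i(s)\,\mathrm ds,$$

$$\hat\phi(y)=\max\Big\{\phi(y),\ \min_{x\in K}\big[\phi^+(x)-\langle x,y\rangle\big]+\varepsilon\log\eta\Big\},$$

$$\mathsf{restore}(\phi)=(1-\theta)\hat\phi+\theta\phi^{\rm ref}.$$

At $\varepsilon=0$, passing to $\hat\phi$ makes every cell touch $K$. Averaging with $\phi^{\rm ref}$ then gives every cell some volume.

**Lemma 5.** *The potential $\phi'=\mathsf{restore}(\phi)$ satisfies $E(\phi')\le E(\phi)+\delta/32$, and $\rho_{\phi'}\ge e^{-L}$ everywhere.*

**The method (level-SGA).** Start from any potential and let $t=1/(32L)$. While $E(\phi)>\delta$, perform the following round.

1. Set $\phi\leftarrow\mathsf{restore}(\phi)$.
2. For $j=0,1,\dots$, as long as $\sigma_j=e^{-L}(1+t)^j<1$, set $\phi\leftarrow\mathsf{lift}(\phi;\sigma_j,t)$.
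3. Set $\phi\leftarrow\mathsf{lift}(\phi;1,1/4)$.

## 4 Non-asymptotic rates for level-SGA

**Theorem 1.** *Let $\mu$ be log-concave, and let every step have tolerance $\xi=2^{-14}\delta e^{-L}/L^2$. Each round of level-SGA uses at most $64L^2+1$ G-SGA steps and multiplies the error by at most $31/32$. Hence $E(\phi)\le\delta$ after at most $\lceil32\log(1/\delta)\rceil$ rounds, that is, after*

$$O\Big(d^2\log^2\frac{d\bar n}\delta\cdot\log\frac1\delta\Big)$$

*steps. The implied constant is universal.*

Since $\bar n\le1+R/\varepsilon$, the bound is polylogarithmic in $1/\varepsilon$ for every $\nu$. The target may be singular or have disconnected support. The source may be Gaussian, in which case the cost is unbounded.

For a finite target, $\varepsilon$ disappears from the bound and the final convergence is quadratic.

**Theorem 2.** *Let $\mu$ be log-concave, let $\nu$ have finite support, and let $\varepsilon\ge0$. Run level-SGA with accuracy $\omega/8$, and then take exact steps $\phi\leftarrow\mathsf M(\phi;1)$. This reaches $E(\phi)\le\delta$ in*

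$$O\Big(d^2\log^3\frac d\omega+\log\log\frac4\delta\Big)$$

*steps. The implied constant is universal.*

For $n$ equal atoms, $\omega=1/n$. The bound does not depend on the positions of the atoms, on $\mu$, or on $\varepsilon$.

## 5 Extensions

Theorems 1 and 2 count iterations, as do the guarantees of Srinivasan and Jiang. We first account for the cost of the linear systems in two settings, and then relax the assumption on $\mu$.

### 5.1 Semi-discrete transport in nearly linear time

Let $S=R/\min_{y\ne y'}|y-y'|$ be the spread of the atoms. We count arithmetic operations on real numbers.

**Theorem 3.** *Let $\mu$ be uniform on a fixed convex polygon, and let $\nu$ have $n$ atoms in $\mathbb R^2$. A randomised algorithm computes the optimal transport map from $\mu$ to a measure on $\mathcal Y$ within total variation $\delta$ of $\nu$, in expected time*

$$n\cdot\log^{O(1)}\frac S{\omega\delta}.$$

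Up to logarithmic factors, planar semi-discrete OT thus costs the same as one Voronoi diagram.

### 5.2 Global acceleration with Sinkhorn-type operations

A *kernel product* applies the integral operator with kernel $e^{\langle x,y\rangle/\varepsilon}$, or its adjoint. A Sinkhorn iteration uses two kernel products, and so does an application of $P_\phi$.

**Theorem 4.** *Let $\mu$ be uniform on a convex body of diameter $D$, let $\varepsilon>0$, and put $\Gamma=1+DR/\varepsilon$. Then level-SGA can be run to error $\delta$ with*

$$O\Big(d^3\sqrt\Gamma\,\log^4\frac{d\Gamma}\delta\Big)$$

*kernel products and $O(\log(1/\delta))$ calls to $\mathsf{restore}$.*

In fixed dimension and up to logarithms, this is the square root of the sharp Sinkhorn bound of Chizat et al. (2024).

### 5.3 Sources comparable to a log-concave density

The functional $\int\phi^+\mathrm d\mu$ is linear in $\mu$. A log-concave problem can therefore serve as a mirror map for any comparable problem, in the sense of relative smoothness (Lu et al., 2018).

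**Theorem 5.** *Let $\alpha\mu_0\le\mu\le\beta\mu_0$, where $\alpha>0$ and $\mu_0$ is a log-concave density supported in $\{|x|\le D\}$. Let $\nu$ have finite support and let $\varepsilon\ge0$. Put $\kappa=\beta/\alpha$ and $B=DR+\varepsilon\log(2\beta/\omega)$.*

*A potential with $J^\star-J(\phi)\le\delta B$ is obtained by solving $\lceil\kappa\log(2\beta/\delta)\rceil$ problems with source $\mu_0$. Their targets are supported on $\mathcal Y$ and have atoms of mass at least $\omega/\beta$. Each is solved to accuracy $\zeta=\min\{\omega/(2\beta),\ \delta/(4\kappa\beta)\}$.*

By Theorem 2, the total is $\kappa d^2\cdot\mathrm{polylog}$ steps. This covers every density bounded above and below on a convex body, with no continuity assumption. On a fixed convex polygon, Theorem 3 gives time $\kappa n\cdot\mathrm{polylog}$, provided that $\mu$ can be integrated over a triangle in constant time.

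### 5.4 A fixed kernel for general sources

Let $u$ be uniform on the unit sphere, and consider the energy-distance kernel

$$k(y,y')=\tfrac12\,\mathbb E|u_1|\cdot\big(|y|+|y'|-|y-y'|\big).$$

For any density $\mu$ with a finite first moment, put

$$C_\mu=\sup_{|u|=1}\int_{u^\perp}\sup_{\tau\in\mathbb R}\mu(z+\tau u)\,\mathrm dz.$$

This is finite for every bounded density with bounded support. For the standard Gaussian it equals $(2\pi)^{-1/2}$ in every dimension.

**Proposition 1.** *Suppose $C_\mu<\infty$. For every $\varepsilon\ge0$, the $k$-SGA iterates*

$$\phi^{j+1}=\phi^j+C_\mu^{-1}\int k(\cdot,y)\,(1-\rho_{\phi^j}(y))\,\mathrm d\nu(y)$$

*have maximum mean discrepancy $\mathrm{MMD}_k(\rho_{\phi^N}\nu,\nu)^2\le2C_\mu(J^\star-J(\phi^0))/N$.*

In our units, Theorem 1 of Srinivasan and Jiang has a factor of order $1/\varepsilon$ in place of $C_\mu$.

## 6 Conclusion

For the quadratic cost and a log-concave source, a suitable kernel and target remove the polynomial dependence of the iteration count on both $1/\varepsilon$ and $n$. We have not optimised the constants or tested the method numerically, and we do not address the cost of the integrals in high dimension. Our argument uses the bilinear form of the cost and the convexity of the source. Whether polylogarithmic bounds hold for other costs, or on non-convex domains, remains open.

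## A Proofs

### A.1 Proofs for the properties of the marginal

**Proof of Lemma 1.** The function $(x,\phi)\mapsto\phi^+(x)$ is convex, being a log-integral-exponential or a maximum of linear functions. So $\phi(y)+\langle x,y\rangle-\phi^+(x)$ is jointly concave.

For $\varepsilon>0$, this function is $\varepsilon\log q_\phi(x,y)$. For $\varepsilon=0$, $q_\phi(x,y)$ is a multiple of the indicator of the convex set on which this function is non-negative. This proves the first claim. The second follows from Fact 1 applied to $(x,\tau)\mapsto\mu(x)q_{\phi+\tau h}(x,y)$. ∎

**Proof of Lemma 2.** *Case $\varepsilon>0$.* For $s>0$, restricting the integral in $\phi^+$ to the ball $B(y,s)$ gives

$$q_\phi(x,y)\le e^{(\operatorname{osc}\phi+s|x|)/\varepsilon}\big/\nu(B(y,s)).$$

By compactness, $\inf_{y\in\mathcal Y}\nu(B(y,s))>0$. A log-concave density has exponential tails, so taking $s$ small shows that $\rho_\phi$ is bounded.

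The ratio $q_{\phi+\tau h}/q_\phi$ lies between $e^{\pm2|\tau|\|h\|_\infty/\varepsilon}$. We may therefore differentiate under the integral, which gives $\mathcal A_\phi=(I-P_\phi)/\varepsilon$ with

$$P_\phi(y,\mathrm dy')=\frac{\nu(\mathrm dy')}{\rho_\phi(y)}\int q_\phi(x,y)\,q_\phi(x,y')\,\mathrm d\mu(x).$$

This Markov kernel is reversible for $\rho_\phi\nu$. Since $q_\phi$ is bounded below on $\{|x|\le1\}\times\mathcal Y$, we have $P_\phi(y,\cdot)\ge c\nu$ for some $c>0$. Thus $P_\phi$ contracts oscillations by a factor $1-c$, and its fixed points are the constants. As $w$ has mean zero under $\rho_\phi\nu$, the series $\varepsilon\sum_jP_\phi^jw$ converges uniformly to a solution.

*Case $\varepsilon=0$.* Discard the empty points, and let $p_y$ be the $\mu$-mass of the cell of $y$. Ties occur on a null set, so $p_y$ is continuous and $\sum_yp_y=1$. By Lemma 1, $\log p_y$ is finite and concave near $\phi$.

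The one-sided directional derivatives $p_y'(\phi;h)$ therefore exist, and they are concave and positively homogeneous in $h$. They sum to zero, so each is also convex, and hence linear. Write $(Ah)_y=p_y'(\phi;h)$, so that $(\mathcal A_\phi h)(y)=(Ah)_y/p_y$.

Suppose $Ah=0$. Concavity gives $p_y(\phi+\tau h)\le p_y(\phi)$ for all $y$ and $\tau$. Both sides sum to one, so equality holds. But $p_y(\phi+\tau h)\to0$ as $\tau\to\infty$ unless $y$ maximises $h$. Hence $h$ is constant. By counting dimensions, $A$ maps onto the vectors with zero sum. ∎

**Proof of Lemma 3.** A concave function lies below its tangent, so Lemma 1 gives

$$\rho_{\phi+h}\le\rho_\phi\,e^{\mathcal A_\phi h}\le\rho_\phi\,e^{w+\zeta}.$$

At empty points both $\rho_{\phi+h}$ and $\tilde\rho$ vanish. Both are probability densities, so the one-sided bound controls their distance:

$$\mathrm{TV}(\rho_{\phi+h},\tilde\rho)=\int(\rho_{\phi+h}-\tilde\rho)_+\,\mathrm d\nu\le\int(e^{w+\zeta}-1-w)\,\rho_\phi\,\mathrm d\nu.$$

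For $|w|\le1$ and $\zeta\le1$, we have $e^w-1-w\le w^2$ and $e^w(e^\zeta-1)\le5\zeta$. ∎

### A.2 Proofs for the statements in Section 3.2

**Proof of Lemma 4.** Write $E=E(\phi)$ and $\tilde\rho=\rho+a-b$. Since $\int(\rho-1)_+\mathrm d\nu=E$, we have $\int b\,\mathrm d\nu=m$. Since $(\sigma-\rho)_+\le\sigma(1-\rho)_+$, we have $m\le t\sigma E$.

It follows that $w=(a-b)/\rho$ satisfies $|w|\le t$, and that $\int w^2\rho\,\mathrm d\nu\le t\int(a+b)\,\mathrm d\nu=2tm$. Therefore

$$\mathrm{TV}(\rho_{\phi'},\tilde\rho)\le2tm+\xi.\tag{3}$$

At every point, $\tilde\rho$ lies between $\rho$ and $1$. Hence $\mathrm{TV}(1,\tilde\rho)=E-m$. Together with (3) and $t\le1/4$, this proves the first inequality.

For the second, we claim that $(1-2\tilde\rho/\sigma')_+\le(1-2\rho/\sigma)_+$ pointwise. There are three cases.

- If $\rho\le\sigma/2$, then $\tilde\rho=(1+t)\rho$, so $\tilde\rho/\sigma'\ge\rho/\sigma$.
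- If $\sigma/2\le\rho\le\sigma$, then $\tilde\rho=(1-t)\rho+t\sigma\ge(1+t)\sigma/2\ge\sigma'/2$.
- If $\rho\ge\sigma$, then $\tilde\rho\ge\min\{\rho,1\}\ge\sigma\ge\sigma'/2$.

Replacing $\tilde\rho$ by $\rho_{\phi'}$ increases $\int(1-2\tilde\rho/\sigma')_+\mathrm d\nu$ by at most $2/\sigma'$ times the left side of (3). As $m\le t\sigma E$, this increase is at most $4t^2E+2\xi/\sigma$. ∎

**Proof of Lemma 5.**

*Step 1: the reference potential.* We claim that for each $y\in\mathcal Y$ there is a cube $C_y\subset[0,2r_0]^d$ of side $r_0/\bar n$ on which $q_{\phi^{\rm ref}}(\cdot,y)\ge1/e$.

The function $-\phi^{\rm ref}$ is convex on $\mathbb R^d$. Its subdifferential at $y$ is the box

$$r_0\prod_i[G_i(y_i-),G_i(y_i)]\subset[0,r_0]^d.$$

For $z$ in this box, $y$ maximises $\phi^{\rm ref}+\langle z,\cdot\rangle$, so $q_{\phi^{\rm ref}}(z,y)\ge1$.

If $\bar n=1/\omega$, every side of the box is at least $r_0\omega$, and the claim follows. Otherwise $\bar n=1+R/\varepsilon$, and we take $C_y=z+[0,r_0/\bar n]^d$. Each $z'\in C_y$ has $|z'-z|\le\varepsilon/R$. So $y$ maximises $\phi^{\rm ref}+\langle z',\cdot\rangle$ over $\mathcal Y$ up to an additive $\varepsilon$, and the claim follows again.

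The cube lies in the ball of radius $1/9$. By Fact 2,

$$\mu(z)\,q_{\phi^{\rm ref}}(z,y)\ge2^{-8d}/e\quad\text{on }C_y,\qquad\text{and so}\qquad\rho_{\phi^{\rm ref}}\ge e^{-L_0}.\tag{4}$$

*Step 2: $\mu(K^c)\le\eta$.* Let $x_0$ maximise $\mu$, so that $\mu(x_0)\ge2^{-8d}$. For $x\notin K$,

$$\mu(x)\le\eta2^{-d}\sqrt{\mu(x)\mu(x_0)}\le\eta2^{-d}\,\mu\big(\tfrac{x+x_0}2\big).$$

The right side integrates to $\eta$.

*Step 3: the potential $\hat\phi$.* Let $x_y\in K$ attain the minimum in the definition of $\hat\phi(y)$. For $x\in K$, that definition gives $\hat\phi^+(x)\le\phi^+(x)+\varepsilon\log(1+\eta)$. Also $\hat\phi\ge\phi$. For both $\varepsilon>0$ and $\varepsilon=0$, it follows that

$$q_{\hat\phi}\ge\frac{q_\phi}{1+\eta}\quad\text{on }K\times\mathcal Y,\qquad q_{\hat\phi}(x_y,y)\ge\frac\eta2.\tag{5}$$

With Step 2, the first bound gives $\iint(q_\phi-q_{\hat\phi})_+\,\mathrm d\mu\,\mathrm d\nu\le2\eta$. Hence $E(\hat\phi)\le E(\phi)+2\eta$.

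*Step 4: averaging.* By Lemma 1 and (4),

$$\rho_{\phi'}\ge\rho_{\hat\phi}^{\,1-\theta}e^{-\theta L_0}\ge(1-\eta)\min\{\rho_{\hat\phi},1\}.$$

Thus $E(\phi')\le E(\hat\phi)+\eta\le E(\phi)+\delta/32$.

Finally, let $x=(1-\theta)x_y+\theta z$ with $z\in C_y$. Joint log-concavity, (4) and (5) give

$$\mu(x)\,q_{\phi'}(x,y)\ge\big(\eta^32^{-10d}/2\big)^{1-\theta}\big(2^{-8d}/e\big)^\theta\ge\eta^32^{-10d}/e.$$

These points $x$ fill a cube of volume $(\theta r_0/\bar n)^d$. Therefore $\rho_{\phi'}(y)\ge\eta^3(\theta/4)^de^{-L_0}=e^{-L}$. ∎

### A.3 Proofs of the theorems in Section 4

**Proof of Theorem 1.** Consider a round that starts with error $E_0>\delta$. Its second stage has $T=\lceil L/\log(1+t)\rceil\le2L/t=64L^2$ steps. Hence

$$4t^2T\le\tfrac14,\qquad T\xi\le2^{-8}\delta e^{-L}.$$

By Lemma 5, the first stage ends with $E\le\frac{33}{32}E_0$ and $U_{\sigma_0}=0$. By the first inequality of Lemma 4, the error stays below $\bar E=\frac{17}{16}E_0$ throughout the second stage.

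Apply the second inequality of Lemma 4 with $\sigma=\sigma_j$ and $\sigma'=\min\{\sigma_{j+1},1\}$, and sum over $j$. At the end of the second stage,

$$U_1\le4t^2T\bar E+2e^LT\xi\le\frac{\bar E}4+\frac{E_0}{128}.$$

In the third stage, the identity $\min\{\rho,(1-\rho)_+\}=(1-\rho)_+-(1-2\rho)_+$ gives $m=(E-U_1)/4$. By Lemma 4, the round ends with error at most

$$\frac78E+\frac18U_1+\xi\le\frac{29}{32}\cdot\frac{17}{16}E_0+\frac{E_0}{1024}+\xi\le\frac{31}{32}E_0.$$

The initial error is at most $1$, which gives the number of rounds. ∎

**Proof of Theorem 2.** Since $\bar n\le1/\omega$, Theorem 1 reaches $E\le\omega/8$ in $O(d^2\log^3(d/\omega))$ steps.

Whenever $E\le\omega/8$, we have $\|\rho-1\|_\infty\le E/\omega\le1/8$. Lemma 3 with $w=1/\rho-1$ bounds the next error by

$$E'\le\int\frac{(1-\rho)^2}\rho\,\mathrm d\nu\le\frac87\cdot\frac E\omega\cdot2E\le\frac{4E^2}\omega.$$

Thus $4E'/\omega\le(4E/\omega)^2$, starting from $4E/\omega\le1/2$. After $j$ further steps, $E\le2^{-2^j}$. ∎

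### A.4 Proofs of the statements in Section 5

**Proof of Theorem 3.** We run level-SGA with $\varepsilon=0$. Here $K$ is the polygon itself, and we write $D$ for its diameter. Constants may depend on $K$. Put $\ell=\log(S/(\omega\delta))$. Then $L$, $\log n$ and $\log(1/\xi)$ are $O(\ell)$, and there are $O(\ell^3)$ steps.

*Geometry.* The cells form a power diagram. Its restriction to $K$ has size $O(n)$ and is computed in time $O(n\log n)$ (Aurenhammer, 1987). The potential $\phi^{\rm ref}$ is computed by sorting.

The minimum defining $\hat\phi(y)$ is attained at a vertex of the restricted diagram. As a function of $y$, it is a lower envelope of $O(n)$ affine functions. Building this envelope and locating the atoms in it takes time $O(n\log n)$.

*The linear system.* Let $p_y$ be the cell masses. The matrix $A$ from the proof of Lemma 2 is the Laplacian of the planar adjacency graph of the non-empty cells. Its edge weights are (Kitagawa et al., 2019)

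$$\frac{\text{length of the common side of the cells of }y\text{ and }y'}{|K|\cdot|y-y'|}.$$

We must solve $Ah=(p_yw_y)_y$, where $|w|\le1$.

After each step, set $\phi(y)=-\infty$ for every cell of mass below $\gamma=\xi\omega/2$. This changes the marginal by at most $n\gamma\le\xi/2$ and only enlarges the other cells. After $\mathsf{restore}$, all cells have mass at least $e^{-L}\omega\ge\gamma$. So every system that we solve has $p_y\ge\gamma$. By Lemma 3, the step and the deletion together have tolerance $\xi$ provided that the computed solution $\tilde h$ satisfies

$$\|A(\tilde h-h)\|_\infty\le\gamma\xi/10.\tag{6}$$

*Conditioning.* Let $g$ be the gap between two consecutive values of $h$, and let $Z$ be the set of points whose values lie above that gap. Let $\lambda$ be the length of the interface between the cells of $Z$ and the other cells. Summing the equations over $Z$ gives

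$$\frac{g\lambda}{|K|R}\le\sum_{y\in Z}p_yw_y\le\min\{p(Z),1-p(Z)\}\le\frac{D\lambda}{|K|}.$$

The last step is the isoperimetric inequality for convex bodies (Lovász and Simonovits, 1993). Hence $g\le DR$, and

$$\|h\|_A^2:=h^\top Ah=\sum_yp_yw_yh_y\le\operatorname{osc}h\le nDR.$$

Each cell is convex, so its perimeter is at most that of $K$. This gives $A_{yy}=O(S/R)$.

The solver of Spielman and Teng (2014) finds $\tilde h$ with $\|\tilde h-h\|_A\le\zeta'\|h\|_A$ in expected time $n\log^{O(1)}n\cdot\log(1/\zeta')$. By Cauchy–Schwarz,

$$|(A(\tilde h-h))_y|\le\sqrt{A_{yy}}\,\|\tilde h-h\|_A=O(\zeta'\sqrt{nS}).$$

So (6) holds with $\log(1/\zeta')=O(\ell)$. Condition (6) can be checked directly, and a failed solve is repeated. Theorem 1 completes the proof. ∎

**Proof of Theorem 4.** Fix $\phi$, and write $P=P_\phi$ and $p=\rho_\phi\nu$. The operator $P$ is self-adjoint and positive semidefinite on $L^2(p)$. Moreover $\langle g,(I-P)g\rangle_p=\mathbb E_\mu\mathrm{Var}(g\mid X)$.

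*Spectral gap.* We follow Delalande (2022) and Chizat et al. (2024). Fix $y_0\in\mathcal Y$ and a bounded $g$, and let

$$f_\tau(x)=\frac{(\phi+\tau g)^+(x)-\langle x,y_0\rangle}{DR}.$$

This function is jointly convex in $(x,\tau)$, and its oscillation over the body is at most $1$. By Fact 1, $\tau\mapsto\log\int e^{-f_\tau}\mathrm d\mu$ is concave. With $\tilde\mu\propto e^{-f_0}\mu$, its second derivative at $0$ gives

$$\mathrm{Var}_{\tilde\mu}\big(\mathbb E[g\mid X]\big)\le\frac{DR}\varepsilon\,\mathbb E_{\tilde\mu}\mathrm{Var}(g\mid X).$$

Replacing $\tilde\mu$ by $\mu$ costs a factor $e$. The law of total variance then gives $\mathrm{Var}_p(g)\le e\Gamma\langle g,(I-P)g\rangle_p$. On mean-zero functions, $I-P$ therefore has spectrum in $[1/(e\Gamma),1]$.

*Solving the system.* After $j$ Chebyshev iterations for $(I-P)g=w$, the residual $r$ satisfies $\|r\|_{L^2(p)}\le2e^{-j/\sqrt{e\Gamma}}$. Replacing $g$ by $g+r$ changes the residual to $Pr$, which we now bound uniformly.

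The density $q_\phi(\cdot,y)/\rho_\phi(y)$ with respect to $\mu$ has an $(R/\varepsilon)$-Lipschitz logarithm. Shrinking the body by a factor $1/\Gamma$ about any of its points $x$ gives a set of measure $\Gamma^{-d}$. On this set, the density is at least $1/e$ times its value at $x$. So the density is at most $e\Gamma^d$, and

$$\|Pr\|_\infty\le e\Gamma^d\|r\|_{L^1(p)}.$$

For $j=O(d\sqrt\Gamma\log(d\Gamma/\delta))$, this is at most $\xi/5$. By Lemma 3, the step $h=\varepsilon(g+r)$ has tolerance $\xi$. Now multiply by the number of steps in Theorem 1, using $\bar n\le\Gamma$. ∎

**Proof of Theorem 5.** Let $p(\phi)$ and $p_0(\phi)$ be the second marginals for the sources $\mu$ and $\mu_0$. Put $f=-J$ and $H(\phi)=\beta\int\phi^+\mathrm d\mu_0$. Then $\nabla f=p-\nu$ and $\nabla H=\beta p_0$. Since $\phi^+(x)$ is convex in $\phi$, both $H-f$ and $f-H/\kappa$ are convex.

Start from $\phi=0$. At each iteration, form the target

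$$\nu'=p_0(\phi)+\big(\nu-p(\phi)\big)/\beta.$$

This is a probability vector, and $\nu'\ge\nu/\beta$ because $p\le\beta p_0$. Find $\phi'$ with $p_0(\phi')$ within total variation $\zeta$ of $\nu'$. This is a problem with source $\mu_0$ and target $\nu'$, since replacing $\nu$ by $\nu'$ in $\phi^+$ only shifts $\phi$ by $\varepsilon\log(\nu'/\nu)$.

*Bounded iterates.* The density $\rho=p_0(\phi')/\nu$ lies in $[1/(2\beta),1/\omega]$. For $\varepsilon>0$, comparing $q_{\phi'}(x,y)$ with $q_{\phi'}(x,y')$ gives

$$\phi'(y)-\phi'(y')\le DR+\varepsilon\log\frac{\rho(y)}{\rho(y')}\le B.$$

For $\varepsilon=0$, the same bound follows by taking $x$ in the cell of $y'$ with $|x|\le D$. Likewise, a maximiser $\phi^\star$ of $J$ has $\operatorname{osc}\phi^\star\le B$.

*Contraction.* Let $D_H$ be the Bregman divergence of $H$, and put

$$r=\nabla H(\phi')-\nabla H(\phi)+\nabla f(\phi)=\beta\,(p_0(\phi')-\nu').$$

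Convexity of $H-f$, the three-point identity, and convexity of $f-H/\kappa$ give in turn

$$\begin{aligned}
f(\phi')&\le f(\phi)+\langle\nabla f(\phi),\phi'-\phi\rangle+D_H(\phi',\phi)\\
&=f(\phi)+\langle\nabla f(\phi),\phi^\star-\phi\rangle+D_H(\phi^\star,\phi)-D_H(\phi^\star,\phi')+\langle r,\phi'-\phi^\star\rangle\\
&\le f(\phi^\star)+(1-1/\kappa)D_H(\phi^\star,\phi)-D_H(\phi^\star,\phi')+2\beta\zeta B.
\end{aligned}$$

Also $D_H(\phi^\star,0)\le\beta\langle p_0(\phi^\star)-p_0(0),\phi^\star\rangle\le\beta B$. After $N$ iterations,

$$J^\star-J(\phi)\le\beta B\,e^{-N/\kappa}+2\kappa\beta\zeta B.$$

For the stated $N$ and $\zeta$, this is at most $\delta B$. ∎

**Proof of Proposition 1.** Let $\chi_{u,s}(y)=\mathbf 1\{\langle u,y\rangle>s\}-\mathbf 1\{0>s\}$. Then

$$k(y,y')=\mathbb E_u\int\chi_{u,s}(y)\chi_{u,s}(y')\,\mathrm ds,\qquad\int\chi_{u,s}(y)\,\mathrm ds=\langle u,y\rangle.$$

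For $g\in L^2(\mathrm du\,\mathrm ds)$, put $h_g=\mathbb E_u\int g(u,s)\chi_{u,s}\,\mathrm ds$ and $F(g)=J(\phi^0+h_g)$. Gradient ascent on the concave function $F$ is exactly $k$-SGA, and $\|\nabla F\|$ is the MMD in the statement. We show that $F$ is $C_\mu$-smooth.

Let $\varepsilon>0$. The second derivative of $-J$ in direction $h_g$ is $\varepsilon^{-1}\mathbb E_\mu\mathrm{Var}(h_g\mid X)$. The covariances $\mathrm{Cov}(\chi_{u,s},\chi_{u,s'}\mid x)$ are non-negative. Using Jensen's inequality in $u$ and $2g(u,s)g(u,s')\le g(u,s)^2+g(u,s')^2$, as in the variance bound of Cacoullos (1982), we obtain

$$\mathrm{Var}(h_g\mid x)\le\mathbb E_u\int g(u,s)^2\,\mathrm{Cov}\big(\chi_{u,s}(Y),\langle u,Y\rangle\mid x\big)\,\mathrm ds.$$

The last covariance is non-negative, and it equals $\varepsilon$ times the derivative of $x\mapsto\mathbb P(\langle u,Y\rangle>s\mid x)$ in direction $u$. Its integral along any line in that direction is at most $\varepsilon$. Its integral against $\mu$ is therefore at most $\varepsilon C_\mu$.

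Hence $F+\frac12C_\mu\|\cdot\|^2$ is convex, and $F$ is $C_\mu$-smooth. For finite $\mathcal Y$, this convexity passes to the limit $\varepsilon\to0$.

With step size $1/C_\mu$, each iteration increases $F$ by at least $\|\nabla F\|^2/(2C_\mu)$. By co-coercivity, $\|\nabla F\|$ does not increase along the iterates. Summing over $N$ iterations proves the claim. ∎
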